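# One snapshot determines the hidden types and the interaction kernels of a heterogeneous system of agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order systems of $N$ interacting agents in which the type of each agent, the number of types and the interaction kernels are all unknown. If distinct types respond differently to their neighbours, the positions and velocities at a single instant determine every type exactly, in nearly linear time. This holds even when the types have the same mean-field dynamics. In dimension $d\ge2$, the same snapshot determines all the kernels nonparametrically, with the rate exponent that is optimal when the types are given. No coercivity or restricted isometry condition is assumed. We also find the limits of this phenomenon, up to factors $N^{o(1)}$. One snapshot tolerates errors up to $N^{-1/2-1/d}$. At noise level $\sigma=N^{-\alpha}$ with $0<\alpha\le1/2$, the number of snapshots needed is $N\sigma^2$. If two types differ only in their influence on others, $N$ snapshots are needed even without noise.

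## 1. Introduction

Cell mixtures, animal groups and social populations are often modelled by agents $x_1,\dots,x_N\in\mathbb R^d$ that are divided into types $C_1,\dots,C_K$ and obey

$$\dot x_i=\sum_{j=1}^N\frac1{N_{k_j}}\phi_{k_ik_j}(|x_j-x_i|)(x_j-x_i).\tag{1.1}$$

Here $k_i$ is the type of agent $i$ and $N_k=|C_k|$. Row $k$ of the matrix $(\phi_{kk'})$ is the *response* of type $k$, and column $k$ is its *influence*.

Building on Bongini et al. (2017) and Lu et al. (2019), Lu, Maggioni and Tang (2021) showed how to learn the kernels from $M\to\infty$ trajectories. Their theory takes the partition as given and assumes a coercivity condition. They verify this condition for Gaussian initial data, with a constant of order $1/N$ in the heterogeneous case. Wang, Seroussi and Lu (2023) found the minimax rate in $M$ for one type with noisy velocities. Recent work on several species at steady state (Hao et al., 2026) or with diffusion (Nash et al., 2026) also takes the types as known.

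In experiments, the types are often what one hopes to discover. Messenger et al. (2022) and Lang et al. (2024) proposed algorithms for this task. The closest guarantee is that of Lang et al. (2026), whose more general model has an unknown network and a type for each ordered pair of agents. They assume kernels in a known finite-dimensional space, a restricted isometry property and a separation condition. Their method estimates order $N$ parameters for each agent, while a snapshot gives only $d$ equations per agent.

We consider the following question.

> **(Q)** If the types are not given, how many observations are needed to recover them, and how accurately can the kernels then be learned?

Each velocity depends on the labels of order $N$ other agents, and the mean-field limit may carry no information about these labels. For example, take two types of equal size and equal initial distribution, with

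$$\phi_{11}=\phi_{22}=-\phi_{12}=-\phi_{21}.\tag{1.2}$$

The mean-field velocity is then zero for every choice of $\phi_{11}$.

### 1.1 Contribution and main results

A *snapshot* is the list of positions and velocities at one instant. We prove the following for populations of comparable sizes and kernels of finite range.

1. If the responses are distinct, one snapshot determines $K$ and the type of every agent (Theorem 2).
2. For $d\ge2$, coercivity holds on that one configuration, without an expectation (Theorem 3). Hence all $K^2$ kernels are learned at a rate whose exponent is optimal even with known types (Theorem 4).
3. Up to factors $N^{\varepsilon}$, the critical noise level for one snapshot is $N^{-1/2-1/d}$. For $N^{-1/2}\le\sigma\le N^{-\varepsilon}$, the number of snapshots needed is $N\sigma^2$, and a polynomial-time algorithm attains it (Theorem 5).
4. If two types differ only in their influence, the number of noiseless snapshots needed jumps from $1$ to $N^{1+o(1)}$ (Theorem 6).

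For smooth positive initial densities with Gaussian tails, the snapshot in items 1 and 2 may be taken at any fixed time along the trajectory (Corollary 7). To our knowledge, these are the first guarantees for (1.1) with hidden types and nonparametric kernels.

The idea is that the data lie on the graphs of $K$ random velocity fields. These graphs may be only $N^{-1/2}$ apart, but their fluctuations are as smooth as the kernels. So each graph can be followed from one agent to the next with an error much smaller than its distance from the others.

### 1.2 Discussion and future work

The results are asymptotic, and the factors $N^{o(1)}$ are not optimized. We do not treat rare types, noise of constant size, or kernel recovery for $d=1$. The lower bounds concern independent snapshots, and densely sampled trajectories may carry more information. The upper bound in Theorem 6 uses exhaustive search.

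Theorem 6 has an analogue for interacting binary chains, where Chevallier and Ost (2024) show that $o(N\log N)$ observations cannot separate two communities exactly. In our case the obstruction persists for deterministic dynamics and exact data.

### 1.3 Notation

We write $\ell=\log N$ and $B_t=B(0,t)$. The norm $\|\cdot\|$ is the $L^2(\mathbb R^d)$ norm for functions and the operator norm for matrices, and $\widehat G$ is the Fourier transform of $G$. A *radial field* has the form $g(|z|)z/|z|$ and is zero at the origin. The Hölder space of order $s$ is $C^s$.

The constants $c,C>0$ depend only on the fixed parameters of the statement at hand, and $N$ is large. We write $a\lesssim b$ for $a\le N^{o(1)}b$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/N$.

### 1.4 Relevant background

Besides the inequalities of Hoeffding, Bernstein and Fano, and Markov's bound on derivatives of polynomials, we use three results.

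**(T1)** (Tropp, 2015.) Let $\Sigma$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $L$. Let $\mu_-\le\mu_+$ be the extreme eigenvalues of $\mathbb E\Sigma$. Then
$$\mathbb P(\lambda_{\min}(\Sigma)\le\mu_-/2)\le ne^{-\mu_-/(8L)},\qquad \mathbb P(\|\Sigma-\mathbb E\Sigma\|\ge t)\le2ne^{-t^2/(2L\mu_++Lt)}.$$

**(T2)** (Boucheron et al., 2005, Theorem 5.1.) Take at most $N$ i.i.d. points and a class of sets of fixed VC dimension. W.o.p., the number $n(E)$ of points in each set $E$ of the class lies between $\frac12\mathbb En(E)-\ell^{3/2}$ and $2\mathbb En(E)+\ell^{3/2}$.

**(T3)** (Brudnyi and Ganzburg, 1973.) If $E$ is a measurable subset of a convex body $Q\subset\mathbb R^d$ and $\deg P\le q$, then $\sup_Q|P|\le(4d|Q|/|E|)^q\sup_E|P|$.

Several methods are borrowed. Clustering by local polynomial fits was suggested by Arias-Castro et al. (2011, Section 4.4). Combining small-ball estimates (Esseen, 1966) with nets is standard for random matrices (Litvak et al., 2005). Our use of (T1) for least squares follows Cohen et al. (2013). Algorithm 3 is a noisy power method (Hardt and Price, 2014). Corollary 7 uses the relative entropy method of Jabin and Wang (2018).

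### 1.5 Outline and organization

Section 2 states the results and Section 3 defines the estimators. Section 4 proves coercivity. The Appendix contains the remaining proofs.

## 2. Learning theory

### 2.1 Admissible systems and function spaces

Define the forces $F_{kk'}(z)=(N/N_{k'})\phi_{kk'}(|z|)z$. The velocities are
$$v_i=u_{k_i}(x_i),\qquad u_k(x)=\frac1N\sum_jF_{kk_j}(x_j-x).$$
We write $\bar u_k=\mathbb Eu_k$ and $\tilde u_k=u_k-\bar u_k$.

**Assumption 1.** Fix $R,r,S,\kappa>0$ and a convex body $\Omega\supset B_{R+2r}$. Fix $s>1$ and an integer $m\ge1$ such that $\beta:=s+m>1+d/2$.

1. Each $F_{kk'}$ vanishes outside $B_R$, and $\|F_{kk'}\|_{C^s}\le S$.
2. We have $N_k\ge\kappa N$. The positions are independent, and $x_i$ has density $p_{k_i}$. Each $p_k$ satisfies $p_k\le S$ everywhere and $p_k\ge\kappa$ on $\Omega$. Its distributional derivatives of order at most $m$ are measures of total variation at most $S$.
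3. For $k\ne k'$, we have $\max_{k''}\|F_{kk''}-F_{k'k''}\|_\infty\ge\kappa$.

The densities are unknown and may coincide. Gaussian densities are allowed for every $s>1$ and every $d$. The uniform density on $\Omega$ is allowed, with $m=1$, when $s>\max\{1,d/2\}$.

Only the agents in $\Omega$ are observed. If the densities are supported in $\Omega$, all agents are observed, and then the partition and the forces determine the kernels $\phi_{kk'}$.

The density of a pairwise distance is comparable to $t^{d-1}$ on $[0,R]$. So $\|F_{kk'}\|$ is equivalent to the weighted norm used by Lu, Maggioni and Tang (2021) for one observation time.

### 2.2 Learnability of the types

**Theorem 2.** *Let Assumption 1 hold, and fix*
$$0<\gamma<\min\Big\{\frac{s-1}d,\ \frac{\beta-1}d-\frac12\Big\}.$$
*Suppose that each position and velocity in one snapshot has an arbitrary error of size at most $\sigma\le N^{-1/2-1/d-\gamma}$. With probability at least $1-N^{-d\gamma+o(1)}$, Algorithm 1 returns exactly the $K$ sets $\{i\in C_k:x_i\in\Omega\}$.*

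### 2.3 Coercivity and rate of convergence

Section 3.2 defines a space $V_\eta$ of piecewise polynomial radial fields. Its dimension is of order $N^{1-\eta}$.

**Theorem 3.** *Let $d\ge2$ and $0<\eta<1/(d+1)$, and let Assumption 1(2) hold. W.o.p., for every $k$ and every $G=(G_1,\dots,G_K)\in V_\eta^K$,*
$$\frac1N\sum_{i\in C_k,\ x_i\in B_r}\Big|\frac1N\sum_jG_{k_j}(x_j-x_i)\Big|^2\ge N^{-1-\eta}\|G\|^2.$$

Some restriction on the range is needed here. Suppose that $K\ge d+2$ and that constant kernels are allowed at all observed distances. Let $\bar x_{k'}$ be the barycentre of type $k'$. There is a nonzero vector $(c_{k'})$ with $\sum c_{k'}=0$ and $\sum c_{k'}\bar x_{k'}=0$. Adding $c_{k'}$ to $\phi_{kk'}$ then changes no velocity.

**Theorem 4.** *In the setting of Theorem 2, let $d\ge2$ and let the positions be exact. Put $a=\min\{s,1+2s/d\}$, and fix $\varepsilon>0$. For small enough $\eta$, with probability at least $1-N^{-c}$, Algorithms 1 and 2 give, up to renaming the types,*
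$$\max_{k,k'}\|F^{\rm est}_{kk'}-F_{kk'}\|\le N^\varepsilon\big(N^{-a}+\sqrt N\sigma\big).$$
*Even if $K=1$ and $\sigma=0$, every estimator has error at least $N^{-a-\varepsilon}$, with probability at least $1/3$, for some admissible force.*

### 2.4 The number of snapshots

In this subsection the densities are supported in $\Omega$. Different snapshots have the same partition and forces, and independent positions, which are observed exactly.

**Theorem 5.** *Fix $\varepsilon>0$.*

*(a) If the velocities have independent uniform errors of size $N^{-1/2-1/d+\varepsilon}$, every estimator of the partition from one snapshot has worst-case success probability $o(1)$.*

*(b) Let Assumption 1 hold, and let the velocities have independent $\mathcal N(0,\sigma^2I)$ errors with $N^{-1/2}\le\sigma\le N^{-\varepsilon}$. From $M\ge N^{1+\varepsilon}\sigma^2$ snapshots, Algorithm 3 recovers the partition w.o.p. in polynomial time.*

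*(c) With the noise in (b) and $M\le cN\sigma^2$, every estimator has worst-case failure probability at least $1/4$.*

*Parts (a) and (c) hold already for two types with known smooth forces satisfying Assumption 1 for suitable constants.*

**Theorem 6.** *Let parts 1 and 2 of Assumption 1 hold, and let the data be exact.*

*(a) Suppose $p_1=p_2$. Fix $\varepsilon>0$ and any $C^\infty$ force matrix $F^\circ$ whose first two rows are equal. Consider the force matrices within $\varepsilon$ of $F^\circ$ in $C^s$ whose first two rows are equal. If $M\le N^{1-\varepsilon}$, every estimator of the partition has worst-case success probability $o(1)$ over these forces and all partitions with the given sizes.*

*(b) Consider the class of systems in which any two types have rows or columns of $F$ that differ by at least $\kappa$ in the supremum norm. If the true system is in this class and $M\ge CN$, then w.o.p. every system in the class that reproduces the data has the true partition.*

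### 2.5 Later times and trajectory prediction

**Corollary 7.** *Let the initial condition satisfy Assumption 1 with $m=1$ and $s>2$. Suppose that the $p_k$ are positive and $C^1$, with $p_k(x)\le Se^{-|x|^2/S}$ and $|\nabla\log p_k(x)|\le S(1+|x|)$. Then Theorem 2 and the upper bound of Theorem 4 hold for the snapshot at any fixed time $t\le T$, with probability at least $1-C_T/\log N$.*

For prediction, project $F^{\rm est}$ in $L^2$ onto the convex set in Assumption 1(1). This does not increase the error. The projected error is Lipschitz, so its supremum is at most $C\|F^{\rm est}-F\|^{2/(d+2)}$. By Gronwall's inequality, the predicted trajectories of labelled agents obey the same bound on $[0,T]$, from every initial condition.

## 3. Algorithm

Write $(y_i,w_i)$ for the observed position and velocity of agent $i$. From now on, a *polynomial map* is a map $\mathbb R^d\to\mathbb R^d$ of degree at most $q=\lceil\beta\rceil-1$.

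### 3.1 Types from one snapshot

**Algorithm 1.** Put $h=(\ell^3/N)^{1/d}$ and $\tau=\ell N^{-1/2-1/d-\gamma}$. Call a set $A$ of observed agents *coherent* if:

- $|A|\ge\ell^2$;
- for some $i\in A$, all $y_j$ with $j\in A$ lie in $B(y_i,h)$;
- some polynomial map $P$ satisfies $|w_j-P(y_j)|_\infty\le\tau$ for all $j\in A$.

Link two agents if they belong to a common coherent set, and return the connected components.

By (T2), each agent has $O(\ell^3)$ neighbours within distance $h$. The maximal coherent sets around it can be read from an arrangement of $O(\ell^3)$ hyperplanes in the coefficient space, whose dimension is fixed. The total cost is $N\ell^{O(1)}$ arithmetic operations.

### 3.2 Kernels

Put $b=N^{-1+\eta}$, $t_0=0$ and
$$t_{p+1}=\max\{t_p+b,\ (t_p^d+b/N)^{1/d}\}.$$
Stop at the last knot not exceeding $R$, and move that knot to $R$. Let $V_\eta$ consist of the radial fields that vanish outside $B_R$ and whose profile is a polynomial of degree less than $s$ between consecutive knots.

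**Algorithm 2.** Using the labels from Algorithm 1, let $(F^{\rm est}_{kk'})_{k'}$ minimize
$$\sum_{i\in C_k,\ x_i\in B_r}\Big|w_i-\frac1N\sum_jG_{k_j}(x_j-x_i)\Big|^2$$
over $G\in V_\eta^K$.

If all agents are observed, the restriction $x_i\in B_r$ can be dropped with no change in the proof. This gives the least squares estimator of Lu, Maggioni and Tang (2021).

### 3.3 Types from noisy snapshots

Put $H=\sigma^{1/\beta}$, $L=\ell^2$ and $\Lambda=e^{\sqrt\ell}$. Consider the cubes $Q\subset\Omega$ of a grid of side $H$, with centres $x_Q$.

In a given snapshot, call a polynomial map $P$ *heavy* on $Q$ if it meets two conditions. Its coefficients in the variable $(x-x_Q)/H$ lie in $\sigma\mathbb Z\cap[-N,N]$. Also, $|w_i-P(x_i)|\le L\sigma$ for at least $NH^d/\ell$ agents in $Q$.

Define
$$\psi(t)=\big(1,\ \min\{1,(|t|-L/4)_+\},\ t\min\{1,L/|t|\}\big)\in\mathbb R^{d+2}.$$
Row $i$ of the feature matrix $Y$ lists the vectors $\mathbf 1_Q(x_i)\psi((w_i-P(x_i))/\sigma)$ over all heavy pairs $(Q,P)$. Set $Y=0$ if some cube has more than $\Lambda$ heavy maps or more than $\Lambda NH^d$ agents.

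For a set $\mathcal S$ of agents, keep the rows in $\mathcal S$ and subtract their mean. Let $A$ be the Gram matrix of the resulting rows.

**Algorithm 3.** Split the snapshots into batches of size $M'=\lfloor M/\ell^2\rfloor$. Each occurrence of $\bar A$ below is the average of $A$ over a fresh batch. Start with $\mathcal S=\{1,\dots,N\}$.

1. Compute the top eigenvalue of $\bar A$ and a unit eigenvector $z$. If the eigenvalue is below $H^d/(\sigma^2\Lambda)$, return $\mathcal S$ as a type.
2. Otherwise, repeat $\lceil\ell\rceil$ times: multiply $z$ by $\bar A$ and normalize.
3. Cut $\mathcal S$ at the largest gap between the sorted entries of $z$, and recurse on both parts.

## 4. The coercivity condition on one configuration

This section proves Theorem 3. Write $\mathcal H=V_\eta^K$. For $G\in\mathcal H$ and a set $I$ of agents, put
$$U_G(x)=\frac1{\sqrt N}\sum_jG_{k_j}(x_j-x),\qquad Z^I_G(x)=\frac1{\sqrt N}\sum_{j\in I}\big[G_{k_j}(x_j-x)-\mathbb EG_{k_j}(x_j-x)\big].$$

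Each shell between consecutive knots has width at least $b$ and volume at least $cb/N$. Hence
$$\dim\mathcal H\le C/b,\qquad\|G\|_\infty^2\le(CN/b)\|G\|^2.\tag{4.1}$$
The total variation of $G$ is at most $C\|G\|_\infty/b$, so $\|G(\cdot+y)-G\|^2\le CN^3|y|\,\|G\|^2$. Averaging over $|y|\le N^{-6}$ and applying Plancherel's theorem gives
$$\int_{|\xi|>N^6}|\widehat G|^2\le CN^{-3}\|G\|^2.\tag{4.2}$$

### 4.1 Observation on a ball

**Lemma 8.** *Let $W_1,\dots,W_n\in\mathbb R^J$ be i.i.d., with $|W_j|\le w$ and covariance at least $\nu^2I$. For $t\ge2w\sqrt J$ and every $y$,*
$$\mathbb P\Big(\Big|\sum_jW_j-y\Big|\le t\Big)\le2\Big(\frac{4t}{\nu\sqrt n}\Big)^J.$$

*Proof.* The function $\prod_p\operatorname{sinc}^2(x_p/2t)$ is at least $1/2$ on $B_t$. It is the Fourier transform of a density that is supported in $[-1/t,1/t]^J$ and bounded by $t^J$.

For $\theta$ in this cube, $|\theta\cdot(W_1-W_2)|\le1$. Therefore
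$$|\mathbb Ee^{i\theta\cdot W_1}|^2=\mathbb E\cos\theta\cdot(W_1-W_2)\le1-\tfrac23\nu^2|\theta|^2.$$
The probability is thus at most $2t^J\int e^{-n\nu^2|\theta|^2/3}d\theta$, which gives the bound. ∎

The next lemma is the main step. In a frequency ball of radius $O(\ell)$, the transform of a radial field has only $O(\ell)$ effective degrees of freedom. When $d\ge2$, it can be tested there against $\ell^{4/3}$ functions at a cost of only $N^{o(1)}$.

**Lemma 9.** *Fix a set $I$ with $|I|=o(N)$, and put $U_G^0=U_G-Z^I_G$. For each $\delta\in(0,1)$, w.o.p.*
$$\|U^0_G\|_{L^2(B_r)}\ge N^{-\delta}\|G\|\quad\text{for all }G\in\mathcal H.$$

*Proof.* Normalize $\|G\|=1$, and put $A=3d+1$. Since $G$ is supported in $B_R$, its transform has directional derivatives of order $j$ bounded by $CR^j$.

*Step 1: test functions.* Put
$$n=\lceil2(A+3)\ell\rceil,\quad\lambda=\frac r{n\sqrt d},\quad\rho=\frac{2\sqrt d}\lambda=O(\ell),\quad n_1=\lceil\ell^{2/3}\rceil.$$
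Let $\chi$ be the density of a sum of $n$ independent uniform vectors in $[-\lambda,\lambda]^d$. It is supported in $B_r$, and $\widehat\chi(\zeta)=\prod_p\operatorname{sinc}^n(\lambda\zeta_p)$.

For $\mu\in\{0,\dots,n_1\}^d$, put $f_{\xi,\mu}(x)=e^{i\xi\cdot x}(-i\partial)^\mu\chi(x)$. There are $J=(n_1+1)^d\ge\ell^{4/3}$ indices $\mu$. The bound
$$|\zeta^\mu\widehat\chi(\zeta)|\le\lambda^{-dn_1}\prod_p\min\{1,|\lambda\zeta_p|^{n_1-n}\}$$
gives
$$\int|\widehat f_{\xi,\mu}|\lesssim1,\qquad\int_{|\zeta-\xi|>\rho}|\widehat f_{\xi,\mu}(\zeta)|\,d\zeta\le N^{-A-3}.\tag{4.3}$$

Define $Y_\xi(G)=\big(\int U_G^0f_{\xi,\mu}\big)_\mu$. Each entry is $N^{-1/2}$ times a sum of the terms $(G_{k_j}*f_{\xi,\mu})(x_j)$, where the terms with $j\in I$ are replaced by their expectations.

*Step 2: peaks.* Let $\Xi=N^{-A-1}\mathbb Z^d\cap B_{2N^6}$. Call $\xi\in\Xi$ a *peak* of $G$ if
$$\alpha:=|\widehat G(\xi)|\ge N^{-A}\quad\text{and}\quad|\widehat G|\le3\alpha\ \text{ on }B(\xi,\rho).$$

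Suppose that $|\xi_0|\le N^6$ and $|\widehat G(\xi_0)|\ge2N^{-A}$. Start at the grid point nearest to $\xi_0$. If the current point is not a peak, some grid point within distance $\rho+1$ has at least twice its value of $|\widehat G|$, and we move there. Since $|\widehat G|\le C$, this process stops after $O(\ell)$ moves. So there is a peak within $C\ell^2$ of $\xi_0$ with $\alpha\ge|\widehat G(\xi_0)|/2$.

We claim that w.o.p., for all normalized $G$ and all peaks $\xi$ of $G$,
$$|Y_\xi(G)|\ge N^{-\delta/2}|\widehat G(\xi)|.\tag{4.4}$$

*Step 3: one field and one peak.* Fix $G$ and a peak $\xi$. Choose a scalar component $g$ of some $G_{k'}$ with $|\widehat g(\xi)|\ge c\alpha$.

On $B(\xi,1)$, the Taylor polynomial of $\widehat g$ of degree $\lceil\ell\rceil$ has error at most $N^{-A-1}$. It is therefore bounded by $4\alpha$, and Markov's inequality bounds its gradient by $C\ell^2\alpha$. Hence $|\widehat g|\ge c\alpha$ on $\xi+[-\ell^{-3},\ell^{-3}]^d$.

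For a unit vector $e\in\mathbb C^J$, put $W_e=g*\sum_\mu e_\mu f_{\xi,\mu}$. Plancherel's theorem gives
$$\|W_e\|^2\ge c\alpha^2\int_{[-\ell^{-3},\ell^{-3}]^d}\Big|\sum_\mu e_\mu\zeta^\mu\Big|^2d\zeta\ge\alpha^2(c\ell^{-3})^{2d(n_1+1)}\gtrsim\alpha^2.$$
The second inequality follows by expanding in rescaled Legendre polynomials.

The function $W_e$ is supported in $B_{R+r}$, and $p_{k'}\ge\kappa$ on the larger ball $B_{R+2r}$. So for $j\in C_{k'}$,
$$\operatorname{Var}W_e(x_j)\ge c\|W_e\|^2\ge2\nu^2,\qquad\nu=\alpha N^{-o(1)}.$$
By (4.3) and the peak property, we also have $\|W_e\|_\infty\lesssim\alpha$.

Consider the real quadratic form $e\mapsto\operatorname{Var}\operatorname{Re}W_e(x_j)$. Its values at $e$ and $ie$ sum to at least $2\nu^2|e|^2$. So the span $E$ of its eigenvectors with eigenvalue below $\nu^2$ satisfies $E\cap iE=\{0\}$, and has real dimension at most $J$. Thus there are $J$ real orthonormal directions on which the covariance is at least $\nu^2I$.

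Condition on the agents outside $C_{k'}\setminus I$. Apply Lemma 8 in these $J$ directions with $t=2N^{(1-\delta)/2}\alpha$. This gives
$$\mathbb P\big(|Y_\xi(G)|\le2N^{-\delta/2}\alpha\big)\le N^{-(\delta/2-o(1))J}\le e^{-c\ell^{7/3}}.\tag{4.5}$$

*Step 4: a net.* By rotational symmetry, $\widehat G_{k'}(\zeta)=a_{k'}(|\zeta|)\zeta/|\zeta|$ for scalar functions $a_{k'}$. On $B(\xi,\rho)$, the radius $|\zeta|$ ranges over an interval of length $O(\ell)$. On that interval each $a_{k'}$ is bounded by $C$, and is within $N^{-A-3}$ of a Taylor polynomial of degree $C\ell$.

Consequently, the set of normalized $G$ with a peak at $\xi$ contains an $N^{-A-2}$-net of size $e^{C\ell^2}$ for the seminorm $\sup_{B(\xi,\rho)}|\widehat G|$. By (4.3), replacing $G$ by its net point changes $Y_\xi(G)$ by at most $N^{-A-1}\le\alpha/N$. A union bound in (4.5), over these nets and over $\xi\in\Xi$, proves (4.4).

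*Step 5: integration.* For $f$ supported in $B_r$, Sobolev's inequality on unit balls and Plancherel's theorem give
$$\int\sup_{|\xi-\xi_0|\le C\ell^2}|\widehat f(\xi)|^2\,d\xi_0\le C\ell^{2d}\|f\|^2.$$
Apply this to $f=U^0_Gf_{0,\mu}$, noting that $\|f_{0,\mu}\|_\infty\lesssim1$. By Step 2, (4.2) and (4.4),
$$c\le\int_{|\xi_0|\le N^6}|\widehat G|^2\le N^{\delta+o(1)}\|U_G^0\|^2_{L^2(B_r)}+CN^{6d-2A}.$$
The last term tends to zero, and the lemma follows. ∎

### 4.2 Observation at the agents

The field $U_G$ is observed at the same points that generate it. We separate these two roles by using only a small fraction of the equations.

*Proof of Theorem 3.* Fix $I\subset C_k$ with $|I|=\lceil N^{1-\eta/2}\rceil$, and put $\delta=\eta/10$.

For a fixed point $x$ and a fixed set $I'$, view $Z^{I'}(x)$ as a linear map on $\mathcal H$. By (4.1), its summands have Hilbert–Schmidt norm at most $Cb^{-1/2}$ and total variance at most $C/b$. Bernstein's inequality gives
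$$\|Z^{I'}(x)\|\le b^{-1/2}\ell^2\quad\text{w.o.p.}\tag{4.6}$$

*The main term.* Let $\Gamma\subset B_r$ be the set where (4.6) holds for $I'=I^c$. By Fubini's theorem, $|B_r\setminus\Gamma|\le N^{-10}$ w.o.p. Lemma 9 and (4.1) then give
$$\mathcal Q(G):=\int_\Gamma|U_G^0|^2\ge\tfrac12N^{-2\delta}\|G\|^2.$$

The densities are bounded and have bounded variation, so
$$\|p_{k'}(\cdot+y)-p_{k'}\|^2\le C|y|.\tag{4.7}$$
Since $U_G^0=\mathbb EU_G+Z_G^{I^c}$, it follows that for $x,x'\in\Gamma$,
$$|U_G^0(x)-U_G^0(x')|^2\le C\big(N|x-x'|+\ell^4/b\big)\|G\|^2.$$
Averaging over $x'\in\Gamma\cap B(x,N^{-\eta})$ yields
$$|U_G^0(x)|^2\le CN^{d\eta}\mathcal Q(G)+C\ell^4b^{-1}\|G\|^2\le N^{1-\eta+3\delta}\mathcal Q(G).$$

The points $(x_i)_{i\in I}$ are independent of $U^0$ and $\Gamma$. Apply (T1) conditionally, in a $\mathcal Q$-orthonormal basis. W.o.p., for all $G$,
$$\sum_{i\in I,\ x_i\in B_r}|U_G^0(x_i)|^2\ge\tfrac\kappa2|I|\,\mathcal Q(G)\ge cN^{1-7\eta/10}\|G\|^2.\tag{4.8}$$

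*The remainder.* Fix $I'\subset I$. Hoeffding's inequality and a grid in $\xi$ show that w.o.p.
$$\sup_{|\xi|\le N^6}\Big|\sum_{j\in I'}\big(\mathbf 1_\Omega(x_j)e^{i\xi\cdot x_j}-\mathbb E[\mathbf 1_\Omega(x_j)e^{i\xi\cdot x_j}]\big)\Big|^2\le\ell^2|I|.$$
Only agents in $\Omega$ act on $B_r$. So Plancherel's theorem and (4.2) give
$$\int_{B_r}|Z_G^{I'}|^2\le C\ell^2\frac{|I|}N\|G\|^2\quad\text{for all }G.$$

Condition on the agents in $I'$ and apply (T1), truncating the summands as in (4.6). Since $|I|^2/N\le C/b$, w.o.p. the operator
$$T_{I'}:G\mapsto\big(\mathbf 1_{\{i\notin I',\ x_i\in B_r\}}Z_G^{I'}(x_i)\big)_{i\in I}$$
has squared norm at most $C\ell^7/b$.

Its norm is always at most $N^C$. By Markov's inequality, the average of $T_{I'}$ over all subsets $I'\subset I$ therefore also has squared norm at most $C\ell^7/b$ w.o.p. Four times this average is $G\mapsto(\mathbf 1_{B_r}(x_i)Z_G^I(x_i))_{i\in I}$ with the terms $j=i$ removed. Each removed term is $O(N^{-1/2}\|G\|)$. Thus
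$$\sum_{i\in I,\ x_i\in B_r}|Z^I_G(x_i)|^2\lesssim N^{1-\eta}\|G\|^2.$$
Combining this with (4.8) proves the theorem. ∎

## 5. Appendix: proofs

### 5.1 Recovery of the types

Every $x\in\Omega$ is the vertex of a cone $\{x+t\theta:0\le t\le R,\ \theta\in\Theta_x\}\subset\Omega$, where $\Theta_x$ is a spherical cap of fixed radius. This follows from convexity, because $B_{R+2r}$ contains a ball of radius $r$ at distance at least $R$ from $x$.

**Lemma 10.** *W.o.p., for all $k$ and all $x\in\Omega$, we have $|\tilde u_k(x)|+|\nabla\tilde u_k(x)|\le\ell N^{-1/2}$. Moreover, there is a polynomial map $T_{k,x}$ such that*
$$|u_k-T_{k,x}|\le C\big(h^\beta+\ell N^{-1/2}h^s\big)\quad\text{on }B(x,2h).$$

*Proof.* Convolution with the densities gives $\|\bar u_k\|_{C^\beta}\le C$. Let $T_{k,x}$ be the sum of the Taylor polynomials of $\bar u_k$ and $\tilde u_k$ at $x$, of degrees $q$ and $\lceil s\rceil-1$.

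At a fixed $x'\in B(x,2h)$, the remainder of $\tilde u_k$ is an average of independent centred vectors bounded by $Ch^s$. Apply Hoeffding's inequality on a polynomially fine grid of pairs $(x,x')$, and extend by Hölder continuity. The first assertion follows in the same way. ∎

**Lemma 11.** *W.o.p., the following holds for every ball or cube $Q$ and every polynomial map $P$. If $|P|\le t$ at $n\ge\kappa\ell^2$ of the positions in $Q$, then $\sup_Q|P|\le(CN|Q|/n)^qt$.*

*Proof.* The sets $E=Q\cap\{|P|\le t\}$ form a VC class. Applying (T2) to each type gives $|E|\ge cn/N$. Now use (T3). ∎

**Lemma 12.** *For $k\ne k'$, $x\in\Omega$, $y\in\mathbb R^d$ and $t>0$,*
$$\mathbb P\big(|u_k(x)-u_{k'}(x)-y|\le t\big)\le C(t\sqrt N)^d+e^{-cN}.$$
*The same bound holds conditionally on the position of any one agent.*

*Proof.* Choose $k''$ such that $G=F_{kk''}-F_{k'k''}$ has supremum at least $\kappa$. Its profile $g$ is Lipschitz, and $g(0)=0$. After a change of sign, $g$ takes every value in $[0,\kappa]$.

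For Borel $E\subset[\kappa/2,\kappa]$, the Lipschitz bound gives $g^{-1}(E)\subset[c,R]$ and $|g^{-1}(E)|\ge c|E|$. Integrate in polar coordinates over the cone at $x$. For $j\in C_{k''}$, the law of $G(x_j-x)$ then dominates $c$ times Lebesgue measure on
$$\{t\theta:\kappa/2\le t\le\kappa,\ \theta\in\Theta_x\}.$$

This law is therefore a mixture in which a uniform law on a cube of side $c$ has weight at least $c$. Except with probability $e^{-cN}$, at least $cN$ summands come from that component. Their sum has density at most $CN^{-d/2}$. Condition on the other summands and integrate over a ball of radius $Nt$. ∎

*Proof of Theorem 2.* By the choice of $\gamma$, the approximation error in Lemma 10 is $o(\tau)$. The fields $u_k$ are $C$-Lipschitz, and $\sigma=o(\tau)$.

Fix a large constant $C_0$. Apply Lemma 12 conditionally on each $x_i$, and take a union bound. With probability at least $1-N^{-d\gamma+o(1)}$,
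$$|v_i-u_k(x_i)|>\ell^{C_0}\tau\quad\text{for all observed }i\text{ and all }k\ne k_i.\tag{5.1}$$

*Coherent sets contain one type.* Let $A$ be coherent around agent $i$, with polynomial map $P$. At least $\kappa\ell^2$ of its members share a type $k$. Put $T=T_{k,x_i}$ and $E=\sup_{B(x_i,2h)}|P-T|$.

Those members satisfy $|(P-T)(y_j)|\le C\tau$. By Markov's inequality, they also satisfy $|(P-T)(x_j)|\le C\tau+C\sigma E/h$. Lemma 11 gives $E\le\ell^C(\tau+\sigma E/h)$. Since $\sigma/h\le N^{-1/2}$, we obtain $E\le\ell^C\tau$.

Every $j\in A$ therefore satisfies $|v_j-u_k(x_j)|\le\ell^C\tau$. By (5.1), it has type $k$.

*Each type is connected.* Let $i\in C_k$ be observed. By (T2) and convexity, $B(x_i,h/2)\cap\Omega$ contains at least $c\ell^3$ agents of type $k$. They form a coherent set, fitted by $T_{k,x_i}$.

Likewise, every ball of radius $h/8$ centred in $\Omega$ contains an observed agent of type $k$. Placing such balls at spacing $h/8$ along a segment links any two observed agents of that type. ∎

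### 5.2 Convergence of the kernel estimator

*Proof of Theorem 4.* Work on the event of Theorem 2. Let $G$ be row $k$ of $F$ minus its orthogonal projection onto $\mathcal H$.

Intervals of length at most $2b$ contribute at most $Cb^{2s}$ to $\|G\|^2$. The other intervals form an initial segment of the partition, on which $t_p=(pb/N)^{1/d}$. They contribute at most
$$C(b/N)^{1+2s/d}\sum_{p\ge1}p^{-2s(d-1)/d}.$$
The series converges, so $\|G\|\le N^{-a+C\eta}$.

For $z\in B_R$, let $z'$ be the point on the same ray at the inner boundary of its shell. By orthogonality,
$$\int G_{k'}(z)p_{k'}(x+z)\,dz=\int G_{k'}(z)\big[p_{k'}(x+z)-p_{k'}(x+z')\big]dz.$$
By Cauchy–Schwarz and (4.7), the squared $L^2(dx)$ norm of this function is at most $C\|G\|^2\int_{B_R}|z-z'|\,dz\le Cb\|G\|^2$. Adding the conditional variance gives
$$\mathbb E|U_G(x_i)|^2\le C(1+Nb)\|G\|^2.$$

With probability at least $1-N^{-\eta}$, we therefore have $N^{-1}\sum_i|U_G(x_i)|^2\le CN^{2\eta}\|G\|^2$. Least squares is an orthogonal projection of the data. So Theorem 3 bounds the error by
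$$\|G\|+N^{\eta/2}\big(CN^\eta\|G\|+\sqrt N\sigma\big).$$
Taking $\eta$ small proves the upper bound.

For the lower bound, take $n=2dN$ disjoint smooth radial bumps in $R/2<|z|<R$, of width $c/n$ and height $n^{-s}/\ell$. Give them independent standard Gaussian coefficients. The resulting force is admissible with probability $1-o(1)$.

The data impose at most $dN$ linear constraints, so the posterior has at least $dN$ free standard Gaussian directions. Every estimator thus has error at least $cN^{-s}/\ell$ with probability $1-o(1)$.

Finally, with probability $1-o(1)$ no two agents are within distance $t=N^{-2/d}/\ell$. Two opposite radial bumps of height $ct^s$ supported in $B_t$ then give the same data. Their distance is $ct^{s+d/2}=N^{-1-2s/d-o(1)}$. ∎

### 5.3 Noisy observations

*Proof of Theorem 5(a).* Take uniform positions in $\Omega=B_{2R}$ and a uniformly random balanced partition. Put $\Psi(z)=\exp(-1/(R^2-|z|^2))$ on $B_R$, and $\Psi=0$ outside. Let $F_{1k'}=-\nabla\Psi$ and $F_{2k'}=0$.

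Then $u_2=0$ and $u_1=\nabla W$, where $W(x)=N^{-1}\sum_j\Psi(x_j-x)$ does not depend on the labels. Its mean is a constant minus
$$D(x)=|\Omega|^{-1}\int_{\Omega^c}\Psi(y-x)\,dy,$$
and $D(0)=0$.

W.o.p., $W-\mathbb EW$ has $C^2$ norm at most $\ell N^{-1/2}$. So a maximizer $x_*$ of $W$ satisfies $D(x_*)\le2\ell N^{-1/2}$. In particular, $B(x_*,R/2)\subset\Omega$.

For all $j$ and all $\delta\in(0,1)$, we have $|\nabla^j\Psi|\le C_{j,\delta}\Psi^{1-\delta}$. Hölder's inequality then gives $|\nabla^jD(x_*)|\le CD(x_*)^{1-\delta}$. Taylor expansion shows that $|\nabla^2W|\le N^{-1/2+\varepsilon/2}$ on $B(x_*,h)$. Since $\nabla W(x_*)=0$, all velocities in this ball are at most $N^{-\varepsilon/3}$ times the noise level.

By (T2), we can choose $\lceil\ell^2\rceil$ agents in this ball using the positions alone. Replacing their true velocities by zero changes the joint law of labels and data by $o(1)$ in total variation. After this change, the posterior is invariant under permutations of their labels. The number of distinct rearrangements tends to infinity in probability, which proves (a). ∎

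*Proof of Theorem 5(b).* Since $\beta>d/2$, the quantities $H^d/\sigma^2$, $NH^d$ and $1/H$ are all at least $N^c$.

*Step 1: heavy maps.* On a cube $Q$, let $P_k$ be the Taylor polynomial of $\bar u_k$ with its coefficients rounded to $\sigma\mathbb Z$. Then $|\bar u_k-P_k|\le C\sigma$ on $Q$.

By Lemma 10, w.o.p. all agents of type $k$ in $Q$ satisfy $|w_i-P_k(x_i)|\le3\ell\sigma$. So $P_k$ is heavy. By Lemma 11, every heavy map is within $\ell^C\sigma$ of some $P_k$. There are thus at most $\ell^C$ heavy maps per cube, and w.o.p. $Y$ is not set to zero.

*Step 2: the features separate the types.* Fix $k\ne k'$ and $Q$. Let $D_Q$ be the difference between the averages over $C_k$ and over $C_{k'}$ of the features indexed by $(Q,P_k)$. Put $\vartheta=H^d/(\sqrt N\sigma)\le H^d$. We claim that
$$\mathbb E|D_Q|^2\ge c\vartheta^2/L^2.\tag{5.2}$$

For $j\in\{k,k'\}$ and a standard Gaussian vector $\zeta$, put $a_j=\tilde u_j(x_Q)$ and
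$$\Phi_j(y)=\int_Q\mathbb E\,\psi\Big(\frac{\bar u_j(x)+y-P_k(x)}\sigma+\zeta\Big)p_j(x)\,dx.$$

By Lemma 10, replacing $\tilde u_j(x_i)$ by $a_j$ changes $D_Q$ by $O(H\ell\vartheta)$. Bernstein's inequality on a fine grid of shifts $y$ bounds the sampling error by $CL\ell\sqrt{H^d/N}$. Hence, w.o.p.,
$$D_Q=\Phi_k(a_k)-\Phi_{k'}(a_{k'})+O(N^{-c}\vartheta),\qquad|a_j|\le\ell N^{-1/2}.$$

There are three cases.

- If $|p_k(Q)-p_{k'}(Q)|\ge H^d/L$, the first coordinate gives (5.2).
- If $\{x\in Q:|\bar u_{k'}-P_k|>L\sigma/2\}$ has $p_{k'}$-mass at least $H^d/L$, the second coordinate gives (5.2).
- Otherwise, the last $d$ coordinates equal a deterministic vector plus $p_k(Q)(a_k-a_{k'})/\sigma+O(\vartheta/\ell)$. By Lemma 12, their norm is at least $c\vartheta$ with probability at least $1/2$.

*Step 3: the Gram matrix.* Suppose that $\mathcal S$ is a union of types, and put $n=NH^d$. The entries of $A$ are $\lesssim1$, and its absolute row sums are $\lesssim n$.

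The law of $A$ is invariant under permutations within types. Let $\Pi$ be the orthogonal projection onto vectors that are constant on each type. The invariance gives $\mathbb EA=B+D$, where $B=\Pi(\mathbb EA)\Pi$ and $D$ acts as a nonnegative scalar on the zero-sum vectors of each type. Taking traces gives $\|D\|\lesssim1$.

Put $\lambda=\|B\|$. If $\mathcal S$ is one type, then $\lambda=0$, because the rows were centred. Otherwise, test against $\mathbf 1_{C_k}/N_k-\mathbf 1_{C_{k'}}/N_{k'}$ and sum (5.2) over the cubes. This gives
$$\lambda\ge cH^d/(\sigma^2L^2).$$

By (T1), w.o.p.
$$\|\bar A-\mathbb EA\|\lesssim\sqrt{n(\lambda+1)/M'}+n/M',\qquad n/M'\lesssim N^{-\varepsilon}H^d/\sigma^2.$$
So step 1 of the algorithm stops exactly when $\mathcal S$ is one type. If it does not stop, $\|\bar A-B\|\le N^{-c}\lambda$.

*Step 4: individual entries.* Suppose that $\mathcal S$ contains at least two types. Fix a unit vector $z$ and $i\in C_k\cap\mathcal S$. Write
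$$z=\Pi z+t(e_i-\mathbf 1_{C_k}/N_k)+z',$$
where $z'_i=0$, the vector $z'$ sums to zero on each type, and $|t|\le4|z|_\infty$.

We bound the contribution of each part to $\mathbb E(Az)_i^2$. The first is $\lesssim n\lambda/N$, since $\mathbb E|A\Pi z|^2\lesssim n\lambda$ and the coordinates in $C_k$ are exchangeable. The second is $\lesssim|z|_\infty^2$. For the third, averaging over the permutations within types that fix $i$ gives the bound $CN^{-1}\sum_j\mathbb EA_{ij}^2\lesssim n/N$.

Also, $|(Az)_i|\lesssim n|z|_\infty$ and $|Dz|_\infty\lesssim|z|_\infty$. Since $|z|_\infty\ge N^{-1/2}$, Bernstein's inequality on a fresh batch gives, w.o.p.,
$$|\bar Az-Bz|_\infty\le N^{-c}\lambda|z|_\infty.\tag{5.3}$$

The initial eigenvector satisfies $|Bz|\ge(1-N^{-c})\lambda$. An exact power step does not decrease $|Bz|$, and the error in each step costs only $O(N^{-c}\lambda)$. So $|\bar Az|\ge\lambda/2$ throughout.

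Since $|Bz|_\infty\le C\lambda N^{-1/2}$, (5.3) shows that successive iterates satisfy
$$|z_{\rm new}|_\infty\le CN^{-1/2}+2N^{-c}|z|_\infty.$$
By (5.3) again, the final iterate is uniformly within $o(N^{-1/2})$ of a vector that is constant on each type. It has unit norm and zero sum, so its largest gap is at least $cN^{-1/2}$. The cut therefore splits no type, and induction completes the proof. ∎

*Proof of Theorem 5(c).* Use the system (1.2), and exchange the labels of two agents of opposite types. Their velocities change by $O(N^{-1/2})$ in mean square. Every other velocity changes by $O(1/N)$. The Kullback–Leibler divergence between the two experiments is at most $CM/(N\sigma^2)$. Pinsker's inequality gives the claim. ∎

### 5.4 Types that differ only in their influence

*Proof of Theorem 6(a).* We show that a very small unknown perturbation of the forces acts like observation noise.

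Fix the types other than $1$ and $2$. Let $\mathsf z$ be a uniformly random split of the remaining agents into sets of sizes $N_1$ and $N_2$. It is independent of the positions, because $p_1=p_2$.

Put $n=N^7$ and $\alpha=n^{-s-1}$. Let $\varphi$ be smooth, positive on $(-1,1)$ and zero elsewhere. Add to every $F^\circ_{kk'}$ the radial field with profile
$$g_{k'}(t)=\alpha\sum_{p:\ R/4\le p/n\le3R/4}\zeta_{k',p}\,\varphi(nt-p),$$
where the $\zeta_{k',p}$ are independent standard Gaussians. The first two rows stay equal, and the $C^s$ norm of the perturbation tends to zero in probability. The variance $\nu(t)$ of $g_{k'}(t)$ is at most $C\alpha^2$, and is at least $c\alpha^2$ on $[R/3,2R/3]$.

Write $r_{ij}=|x_j-x_i|$ and $e_{ij}=(x_j-x_i)/r_{ij}$. Let $\mathcal E$ be the event that:

- the distances of distinct unordered pairs, over all snapshots, differ by more than $2/n$;
- in every snapshot and for every $i$, the sum of $e_{ij}e_{ij}^\top$ over $j$ with $k_j\ne k_i$ and $r_{ij}\in[R/3,2R/3]$ is at least $cNI$.

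The first condition fails with probability at most $CN^6/n$. The second holds w.o.p., by the cone property and (T1).

Condition on positions and labels in $\mathcal E$. The velocity vectors of the snapshots are then independent Gaussians. Each has a covariance $\Sigma$ with blocks
$$\Sigma_{ii}=N^{-2}\sum_j\nu(r_{ij})e_{ij}e_{ij}^\top,\qquad\Sigma_{ij}=-\mathbf 1_{\{k_i=k_j\}}N^{-2}\nu(r_{ij})e_{ij}e_{ij}^\top\quad(i\ne j).$$

The block diagonal part $D$ does not depend on the labels. A pair of agents of different types contributes independently to its two members. So $\Sigma$ and $D$ are at least $(c\alpha^2/N)I$, while $D\le(C\alpha^2/N)I$.

The eigenvalues $\lambda_p$ of $D^{-1/2}\Sigma D^{-1/2}$ are therefore at least $c$. Its off-diagonal blocks are $O(1/N)$, so $\sum_p(\lambda_p-1)^2\le C$. Hence
$$\sum_p(\lambda_p-1-\log\lambda_p)\le C.\tag{5.4}$$

The mean vector is $(u^\circ_{k_i}(x_i))_i$, where the fields $u^\circ_k$ are generated by $F^\circ$. Because $u_1^\circ=u_2^\circ$, this vector depends on $\mathsf z$ only through the fields.

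These fields are bounded in $C^j(\Omega)$ for every $j$. Piecewise Taylor approximation with large $j$ gives a uniform $(\alpha/N)$-net for them of logarithmic size at most $N^{\varepsilon/2}$. Form the uniform mixture, over this net, of the Gaussians with the corresponding means and covariance $D$. By (5.4), the divergence of each snapshot's law from this mixture is at most $N^{\varepsilon/2}+C$.

The mutual information between $\mathsf z$ and the data is thus at most
$$\log2+N\,\mathbb P(\mathcal E^c)+M(N^{\varepsilon/2}+C)=o(N).$$
There are at least $e^{cN}$ possible partitions, so Fano's inequality proves (a). ∎

*Proof of Theorem 6(b).* For each labelling, choose a $\kappa/(100N)$-net of the forces in the class, in the supremum norm. The profiles are uniformly Lipschitz, so this gives at most $e^{CN}$ systems in total. If a system fits the data, its net point fits every velocity within $\kappa/(100N)$.

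Fix a net point with a wrong partition. Two agents have the same type in one of the two systems and different types in the other. The separation condition then gives an ordered pair $i\ne j$ whose forces in the two systems differ by a field $G$ with $\|G\|_\infty\ge\kappa/2$.

Condition on all positions except $x_j$. The discrepancy in $v_i$ is a constant plus $G(x_j-x_i)/N$. By the cone property and Lipschitz continuity, each of the events $|G(x_j-x_i)|\le\kappa/8$ and $|G(x_j-x_i)|\ge3\kappa/8$ has probability at least $c$. The net point can fit $v_i$ on at most one of them.

It therefore fits all the snapshots with probability at most $(1-c)^M$. A union bound proves (b). ∎

### 5.5 Later times

*Proof of Corollary 7.* Let $p_{k,t}$ solve the mean-field equations with proportions $N_k/N$, and let $\bar u_{k,t}$ be their velocity fields. These fields are bounded in $C^2$. By the method of characteristics, the $p_{k,t}$ satisfy the hypotheses of the corollary with constants depending on $T$. So Theorems 2 and 4 apply under the product law $Q_t=\bigotimes_ip_{k_i,t}$.

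Let $P_t$ be the true law at time $t$, and put $\mathcal D(t)=\mathrm{KL}(P_t\|Q_t)$. Along a trajectory, the derivative of $\log(dP_t/dQ_t)$ is $-\Theta_t$, where
$$\Theta_t=\sum_i\big(\operatorname{div}_{x_i}+\nabla\log p_{k_i,t}(x_i)\cdot\big)\big(v_i-\bar u_{k_i,t}(x_i)\big).$$

Expanding the velocities gives
$$\Theta_t=\frac1N\sum_{i\ne j}h_{ij}(x_i,x_j)+O\Big(\frac1N\sum_i(1+|x_i|)\Big),\qquad|h_{ij}|\le C(1+|x_i|).$$
Under $Q_t$, each $h_{ij}$ is centred in $x_j$ by construction, and in $x_i$ by integration by parts.

Fix a set $I$ and $p\ge2$. For $j\notin I$, the sum $\sum_{i\in I}h_{ij}$ is sub-Gaussian given $x_j$, so its $L^p$ norm is at most $C\sqrt{pN}$. Given $(x_i)_{i\in I}$, these sums are independent and centred. The Marcinkiewicz–Zygmund inequality bounds the $L^p$ norm of their total by $CpN$.

Averaging over $I$ gives $\|\Theta_t\|_{L^p(Q_t)}\le Cp$, and hence $\mathbb E_{Q_t}e^{c|\Theta_t|}\le2$. The entropy inequality now yields
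$$\mathcal D(t)\le C\int_0^t(1+\mathcal D(t'))\,dt',$$
so $\mathcal D(t)\le C_T$.

Finally, every event $E$ satisfies $P_t(E)\le(\mathcal D(t)+\log2)/\log(1/Q_t(E))$. Apply this to the failure events, which depend only on the positions and have $Q_t(E)\le N^{-c}$. ∎
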